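# A SQUARE-ROOT BOUND FOR THE FLUCTUATION EXPONENT OF REGULARIZATION METHODS FOR VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count how often a method moves by a distance $\varepsilon$ while converging to the solution of a monotone inclusion selected by a strongly monotone Lipschitz operator. The selecting operator is assumed to be a convex gradient plus a monotone operator with values in a $d$-dimensional subspace, which is no restriction in $\mathbb R^d$. We prove that the Tikhonov path, and the regularized multi-step inertial proximal contraction method with suitable parameters, make $O(\varepsilon^{-C\sqrt d})$ such moves. Here $C$ is absolute, so the exponent does not depend on the condition number. Conversely, for $d\ge2$ there is a linear selecting operator for which every deterministic method that converges on all smooth convex problems makes at least $\varepsilon^{-cd^{1/3}}$ moves, for small $\varepsilon$, on one of them. Both bounds come from one extremal problem for skew-symmetric matrices. The gap between $d^{1/3}$ and $d^{1/2}$ remains open.

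**Keywords.** Fluctuation bound; Low-rank matrix; Proximal contraction method; Regularization; Variational inclusion.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15, 15A60.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space. This paper concerns the variational inclusion

$$\text{Find } u^*\in\mathscr H \text{ such that } 0\in\mathscr Au^*+fu^*, \tag{1.1}$$

where $\mathscr A$ is maximally monotone and $f$ is monotone and Lipschitz continuous. Composite convex minimization and convex-concave saddle problems are special cases. The solution set $\Omega$, assumed nonempty, may contain many points. A $\gamma$-strongly monotone and $k$-Lipschitz operator $\mathscr F$ selects one of them through the problem

$$\text{Find } u^\dagger\in\Omega \text{ such that } \langle\mathscr Fu^\dagger,u-u^\dagger\rangle\ge0\quad\forall u\in\Omega. \tag{1.2}$$

The proximal contraction method of Zhang and Wang [3] converges weakly to a point of $\Omega$. Hieu, Anh and Ha [2] obtained strong convergence to $u^\dagger$ by regularizing it, and Ha, Hieu and Muu [1] added multi-step inertia with the aim of accelerating it. Both regularized methods follow the Tikhonov path $(u_\alpha)_{\alpha>0}$ defined by

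$$0\in\mathscr Au_\alpha+fu_\alpha+\alpha\mathscr Fu_\alpha. \tag{1.3}$$

These convergence theorems are qualitative, and computable rates of convergence do not exist in general [4]. One can still measure strong convergence by counting fluctuations [5]. For a sequence $(u_n)$, let $N_\varepsilon(u_n)$ be the supremum of the numbers $m$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m\quad\text{with}\quad\|u_{t_j}-u_{s_j}\|\ge\varepsilon\ \text{ for all } j.$$

Define $N_\varepsilon(u_\alpha)$ in the same way, traversing the path in the direction of decreasing $\alpha$.

For $\mathscr F=I$, the classical argument for Browder's theorem gives $N_\varepsilon(u_\alpha)=O(\varepsilon^{-2})$; see [6]. It relies on a quantity that is monotone along the path, and it breaks down when $\mathscr F$ is not a gradient. For general $\mathscr F$, Körnlein [7] and Kohlenbach and Pinto [8] obtained rates of metastability by recursions whose depth grows with $\log(1/\varepsilon)$ and with $\kappa=k/\gamma$. For Galerkin solutions on nested subspaces, Feischl [9] proved a related power-type estimate whose exponent depends on the conditioning; a nonlinear version is used in [10]. In $\mathbb R^d$, a packing argument gives an exponent independent of $\kappa$ but proportional to $d$.

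Our purpose is to find how large the exponent can be when no restriction is placed on $\kappa$. We allow $\mathscr H$ to be infinite-dimensional and let $d$ be the dimension of the non-gradient part of $\mathscr F$, in the sense of (A4) below. The answer is governed by the quantity

$$\tau(q)=\sup\frac{\log m}{\log(2M)},\qquad q\ge2, \tag{1.4}$$

where the supremum runs over all $m\ge2$ and $M\ge1$ for which there is a real skew-symmetric $m\times m$ matrix $a$ with

$$\operatorname{rank}a\le q,\qquad 1\le a_{ij}\le M\quad(i<j). \tag{1.5}$$

We prove three statements.

- The Tikhonov path, and the method of [1] with the parameters of Section 4, have $O(\varepsilon^{-4\tau(2d+2)})$ fluctuations (Theorems 3.1 and 4.1).
- For $d\ge2$, no deterministic convergent method can guarantee an exponent below $\tau(d)/8$, whatever inertia or memory it uses (Theorem 4.2).
- There are absolute constants $c,C>0$ such that $cq^{1/3}\le\tau(q)\le C\sqrt q$ (Theorem 3.2).

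By the first two statements, the exponent of the regularization method is optimal among deterministic methods, up to a constant factor and the replacement of $d$ by $2d+2$. The main difficulty is the upper bound in the third, which shows that the packing exponent has the wrong order. We do not determine the exact order of $\tau$. Our constant $C$ is large, so the gain over packing appears only for large $d$.

Section 2 lists the assumptions and cited results. Section 3 studies the path and the function $\tau$. Section 4 treats the iterative method and the lower bound. Section 5 gives applications to bilevel saddle problems and to vertical curves in Heisenberg groups.

## 2. Preliminaries

We use the following assumptions.

(A1) $\mathscr A:\mathscr H\to2^{\mathscr H}$ is maximally monotone.

(A2) $f:\mathscr H\to\mathscr H$ is monotone and $L$-Lipschitz continuous.

(A3) $\Omega=(\mathscr A+f)^{-1}(0)$ is nonempty.

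(A4) $\mathscr F:\mathscr H\to\mathscr H$ is $\gamma$-strongly monotone and $k$-Lipschitz continuous, and $\mathscr F=\nabla h+\mathscr G$. Here $h$ is convex and differentiable, and $\mathscr G$ is monotone with values in a subspace of dimension at most $d$, where $d\ge1$.

In $\mathbb R^d$ one may always take $h=0$. We put $\kappa=k/\gamma$ and $R=\|\mathscr Fu^\dagger\|/\gamma$.

**Lemma 2.1** ([2, Lemma 3], [1, Section 3]). *Under (A1)–(A4), problem (1.3) has a unique solution for every $\alpha>0$. As $\alpha\to0^+$, it converges strongly to the unique solution $u^\dagger$ of (1.2).*

For a matrix $X$, we write $\|X\|_1$ for the trace norm, $\|X\|_2$ for the Frobenius norm, and $\|X\|_{(t)}$ for the norm given by the sum of the $t$ largest singular values. Recall that $\|XY\|_1\le\|X\|_2\|Y\|_2$.

The factorization norm $\Gamma(a)$ is the least $t\ge0$ such that $a_{ij}=\langle\xi_i,\eta_j\rangle$ for some vectors with $\|\xi_i\|^2,\|\eta_j\|^2\le t$. If $\operatorname{rank}a\le q$, orthogonal projection allows us to take these vectors in $\mathbb R^q$. We call a real skew-symmetric matrix *ordered* if $a_{ij}\ge0$ for $i<j$.

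**Lemma 2.2.** (i) *If $\operatorname{rank}a\le q$, then $\Gamma(a)\le\sqrt q\,\max|a_{ij}|$.*

(ii) *Every skew-symmetric $m\times m$ matrix satisfies $\sum_{i<j}a_{ij}/(j-i)\le\frac\pi2\,m\,\Gamma(a)$.*

(iii) *For $m\ge2$ vectors in a Euclidean space and $0<\delta<1/2$, there is a linear map into a space of dimension $O(\delta^{-2}\log m)$ that changes each of their squared norms by a factor in $[1-\delta,1+\delta]$.*

Part (i) is a consequence of John's theorem; see [11]. Part (ii) follows by applying Hilbert's inequality [12],

$$\Big|\sum_{i\ne j}\frac{x_iy_j}{j-i}\Big|\le\pi\|x\|\|y\|,$$

to each coordinate of a factorization. Part (iii) is the Johnson–Lindenstrauss lemma [13].

For probability vectors, $\nu\ll\mu$ means that the support of $\nu$ lies in that of $\mu$. In this case we write $\mathrm{KL}(\nu\|\mu)=\sum_i\nu_i\log(\nu_i/\mu_i)$.

## 3. Regularization

We first show that fluctuations of the path produce a matrix of the form (1.5).

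**Lemma 3.1.** *Assume (A1)–(A4). For $\alpha>\beta>0$,*

(i) $\|u_\alpha-u^\dagger\|\le R$ *and* $\|\mathscr Fu_\alpha\|\le2kR$;

(ii) $\langle\mathscr Fu_\alpha,u_\beta-u_\alpha\rangle\ge0$;

(iii) $\|u_\beta-u_\alpha\|\le2\kappa R(1-\beta/\alpha)$.

*Proof.* Monotonicity of $\mathscr A+f$ gives $\langle\mathscr Fu_\alpha,u^\dagger-u_\alpha\rangle\ge0$. Hence $\gamma\|u^\dagger-u_\alpha\|^2\le\langle\mathscr Fu^\dagger,u^\dagger-u_\alpha\rangle$, which yields (i).

With $\Delta=u_\beta-u_\alpha$, the same monotonicity gives $\langle\alpha\mathscr Fu_\alpha-\beta\mathscr Fu_\beta,\Delta\rangle\ge0$. Therefore

$$(\alpha-\beta)\langle\mathscr Fu_\alpha,\Delta\rangle\ge\beta\gamma\|\Delta\|^2,\qquad(\alpha-\beta)\langle\mathscr Fu_\beta,\Delta\rangle\ge\alpha\gamma\|\Delta\|^2.$$

These inequalities imply (ii) and (iii). □

**Theorem 3.1.** *Under (A1)–(A4), for every $\varepsilon>0$,*

$$N_\varepsilon(u_\alpha)\le(4\kappa R/\varepsilon)^{4\tau(2d+2)}.$$

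*Proof.* There are no fluctuations if $\varepsilon>2R$, so let $\varepsilon\le2R$. Let $x_1,y_1,\dots,x_m,y_m$ be points of the path, in this order, with $\|y_i-x_i\|\ge\varepsilon$. We may assume $m\ge2$. For $i<j$, Lemma 3.1(ii) gives

$$\langle\mathscr Fy_i,x_j-x_i\rangle\ge\langle\mathscr Fy_i,y_i-x_i\rangle\ge\langle\mathscr Fy_i-\mathscr Fx_i,y_i-x_i\rangle\ge\gamma\varepsilon^2.$$

Consequently,

$$\|x_j-x_i\|\ge\varepsilon^2/(2\kappa R). \tag{3.1}$$

Consider the skew-symmetric matrix

$$a_{ij}=2h(x_j)-2h(x_i)+\langle\mathscr Gx_i+\mathscr Gx_j,x_j-x_i\rangle.$$

It has the form $c_j-c_i+\langle\mathscr Gx_i,x_j\rangle-\langle\mathscr Gx_j,x_i\rangle$, so its rank is at most $2d+2$.

Fix $i<j$, let $\Delta=x_j-x_i$, and put

$$\varphi(t)=\langle\nabla h(x_i+t\Delta),\Delta\rangle,\qquad\psi(t)=\langle\mathscr G(x_i+t\Delta),\Delta\rangle.$$

Both functions are nondecreasing. Lemma 3.1(ii) and strong monotonicity give $\varphi(t)+\psi(t)\ge\gamma t\|\Delta\|^2$ for $t\ge0$. Since $a_{ij}=2\int_0^1\varphi+\psi(0)+\psi(1)$, we obtain

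$$a_{ij}\ge\varphi(0)+\psi(0)+\int_0^1(\varphi+\psi)\ge\frac\gamma2\|\Delta\|^2,\qquad a_{ij}\le2\langle\mathscr Fx_j,\Delta\rangle\le8kR^2.$$

By (3.1), a multiple of $a$ satisfies (1.5) with $M=64\kappa^3R^4/\varepsilon^4$. As $2M\le(4\kappa R/\varepsilon)^4$, the claim follows from (1.4). □

We now estimate $\tau$. The rows of a matrix (1.5) are $1$-separated in the maximum norm, so packing gives $\log m\le q\log(2M+1)$. Lemma 2.2 gives $\log m=O(M\sqrt q)$. We shall prove

$$\log m=O(\sqrt q\,\log(2M)).$$

The plan is to halve $\Gamma(a)$ while keeping a fraction $e^{-O(\sqrt q)}$ of the indices. Restrictions and reweightings of cost about $\sqrt q$ appear, for other purposes, in the work of Lovett [14] and of Barak, Kothari and Steurer [15]. The use of Hilbert's inequality on triangular sign patterns is classical [16].

For probability vectors $\nu,\nu'$, let $A_{\nu,\nu'}$ be the matrix with entries $\sqrt{\nu_i}\,a_{ij}\sqrt{\nu'_j}$. The next lemma is the only step of the halving argument that uses the signs of $a$.

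**Lemma 3.2.** *Let $a$ be an ordered $m\times m$ matrix with $\Gamma(a)\le1$. For every probability vector $\mu$ and every integer $n\ge1$, there are $\nu,\nu'\ll\mu$ such that*

$$\mathrm{KL}(\nu\|\mu)\le7n,\qquad\mathrm{KL}(\nu'\|\mu)\le7n,\qquad\|A_{\nu,\nu'}\|_{(t)}\le\frac t{n^2}+\frac6{\sqrt n}\quad(t\ge1).$$

*Proof.* Write $a(\nu,\nu')=\sum\nu_ia_{ij}\nu'_j$. Let $\iota:[0,1)\to\{1,\dots,m\}$ be nondecreasing and carry Lebesgue measure to $\mu$. For a dyadic interval $I$, let $\mu_I$ be the image of the uniform distribution on $I$. Let $I^-,I^+$ be the left and right halves of $I$.

Consider the matrix $(a(\mu_I,\mu_{I'}))$ indexed by the dyadic intervals of length $2^{-n}$. It is ordered, and its factorization norm is at most one. Apply Lemma 2.2(ii) to it and group the pairs by their smallest common dyadic ancestor. An ancestor $I$ accounts for $(2^{n-1}|I|)^2$ pairs, whose indices differ by less than $2^n|I|$. Hence

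$$\sum_{l=0}^{n-1}\ \sum_{|I|=2^{-l}}|I|\,a(\mu_{I^-},\mu_{I^+})\le2\pi.$$

Thus for some $I$, the vectors $\mu^\pm=\mu_{I^\pm}$ satisfy $a(\mu^-,\mu^+)\le2\pi/n$. Moreover, $\mu^\pm\le2^n\mu$, and $0\le a_{ij}\le1$ on the product of their supports.

Let $(\nu,\nu')$ minimize

$$a(\nu,\nu')+n^{-2}\big(\mathrm{KL}(\nu\|\mu^-)+\mathrm{KL}(\nu'\|\mu^+)\big) \tag{3.2}$$

over $\nu\ll\mu^-$ and $\nu'\ll\mu^+$. All terms are nonnegative. Comparison with $(\mu^-,\mu^+)$ therefore shows that $a(\nu,\nu')\le2\pi/n$ and that each divergence in (3.2) is at most $2\pi n$. Hence

$$\mathrm{KL}(\nu\|\mu)\le2\pi n+n\log2\le7n,$$

and the same holds for $\nu'$.

Since $x\log x$ has derivative $-\infty$ at zero, $\nu$ and $\nu'$ have the same supports as $\mu^-$ and $\mu^+$. Let $g$ and $g'$ have mean zero and norm one in $L^2(\nu)$ and $L^2(\nu')$, respectively. The second derivative of (3.2) along $(\nu(1+sg),\nu'(1\pm sg'))$ is nonnegative at $s=0$. This says that

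$$\Big|\sum_{i,j}\nu_ig_i\,a_{ij}\,\nu'_jg'_j\Big|\le n^{-2}.$$

Put $A=A_{\nu,\nu'}$, and let $P,P'$ be the orthogonal projections onto the complements of the unit vectors $\sqrt\nu,\sqrt{\nu'}$. We have shown that $PAP'$ has operator norm at most $n^{-2}$. Now write

$$A=PAP'+(I-P)A+PA(I-P').$$

The last two terms have rank at most one. The numbers $c_j=\sum_i\nu_ia_{ij}$ lie in $[0,1]$ on the support of $\nu'$, so

$$\|(I-P)A\|_1^2=\sum_j\nu'_jc_j^2\le a(\nu,\nu')\le2\pi/n.$$

The third term satisfies the same bound. Since $2\sqrt{2\pi}<6$, the lemma follows. □

Next we find a measure whose second moments change little under such reweightings. Given vectors $\xi_i,\eta_i$ in the unit ball of $\mathbb R^q$, $1\le i\le m$, set

$$U_\mu=\sum_i\mu_i\xi_i\xi_i^T,\qquad V_\mu=\sum_i\mu_i\eta_i\eta_i^T.$$

These matrices have trace at most one. Let $\mu^0$ be the uniform probability vector.

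**Lemma 3.3.** *For every $K>0$, there is a probability vector $\mu$ with $\mathrm{KL}(\mu\|\mu^0)\le2Kq^{1/4}$ and the following property. If $P$ is the orthogonal projection onto a span of eigenvectors of $U_\mu$ with eigenvalues at most $1/t$, then*

$$\|P(U_\nu^{1/2}-U_\mu^{1/2})\|_2^2\le\frac{4\,\mathrm{KL}(\nu\|\mu)}{Kt^{1/4}}\qquad\text{for all }\nu\ll\mu. \tag{3.3}$$

*The same property holds for $V$.*

*Proof.* Let $\mu$ minimize the continuous function

$$\Phi(\mu)=\mathrm{KL}(\mu\|\mu^0)+K\operatorname{tr}U_\mu^{3/4}+K\operatorname{tr}V_\mu^{3/4}.$$

Each trace lies in $[0,q^{1/4}]$, so comparison with $\mu^0$ proves the first assertion.

Fix $\nu\ll\mu$. For small $|s|$, the vector $\mu+s(\nu-\mu)$ is a probability vector with the same support as $\mu$. The ranges of its two moment matrices do not depend on $s$. Thus $\Phi$ is differentiable along this line at $s=0$, with derivative zero. Subtracting this derivative from $\Phi(\nu)-\Phi(\mu)\ge0$ gives

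$$\mathrm{KL}(\nu\|\mu)\ge K\big(B(U_\nu,U_\mu)+B(V_\nu,V_\mu)\big), \tag{3.4}$$

where, working on the range of $Y$,

$$B(X,Y)=\operatorname{tr}\big(\tfrac14Y^{3/4}+\tfrac34Y^{-1/4}X-X^{3/4}\big).$$

For $x\ge0$ and $y>0$, the inequality $\frac12y^{-1/4}x+\frac12y^{1/4}x^{1/2}\ge x^{3/4}$ is equivalent to

$$\tfrac14y^{3/4}+\tfrac34y^{-1/4}x-x^{3/4}\ge\tfrac14y^{-1/4}(\sqrt x-\sqrt y)^2.$$

Let $(x_i,e_i)$ and $(y_l,e'_l)$ be orthonormal eigensystems of $X$ and $Y$ on the range of $Y$. Multiply the scalar inequality by $\langle e_i,e'_l\rangle^2$ and sum to get

$$B(X,Y)\ge\frac14\sum_ly_l^{-1/4}\|(X^{1/2}-Y^{1/2})e'_l\|^2.$$

In our case both square roots vanish on $\ker Y$. Together with (3.4), this proves (3.3). □

**Lemma 3.4.** *There is an absolute constant $C_1$ such that every ordered $m\times m$ matrix $a$ of rank at most $q$ has a principal submatrix $a_S$ with*

$$|S|\ge e^{-C_1\sqrt q}\,m,\qquad\Gamma(a_S)\le\tfrac12\Gamma(a).$$

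*Proof.* We may assume $\Gamma(a)=1$. Write $a_{ij}=\langle\xi_i,\eta_j\rangle$ with vectors in the unit ball of $\mathbb R^q$. By polar decomposition, $A_{\nu,\nu'}$ and $U_\nu^{1/2}V_{\nu'}^{1/2}$ have the same nonzero singular values.

Let $C_0\ge1$ be an absolute constant, fixed below. Take $\mu$ from Lemma 3.3 with $K=C_0^2q^{1/4}$. Order the eigenvalues of $U_\mu$ decreasingly. For $0\le j\le\log_2q$, let $P_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$. Then $\operatorname{rank}P_j\le2^j$, and the corresponding eigenvalues are at most $2^{-j}$. Define $Q_l$ from $V_\mu$ in the same way.

Fix $j,l$ and put

$$t=2^{\min\{j,l\}},\qquad n=\lceil C_0q^{1/8}t^{3/8}\rceil.$$

Let $\nu,\nu'$ be given by Lemma 3.2. The matrix $P_jU_\nu^{1/2}V_{\nu'}^{1/2}Q_l$ has rank at most $t$. Its trace norm is therefore at most

$$\|A_{\nu,\nu'}\|_{(t)}\le C_0^{-2}(t/q)^{1/4}+6C_0^{-1/2}q^{-1/16}\le7C_0^{-1/2}(t/q)^{1/16}.$$

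By (3.3), both $\|P_j(U_\mu^{1/2}-U_\nu^{1/2})\|_2^2$ and $\|(V_\mu^{1/2}-V_{\nu'}^{1/2})Q_l\|_2^2$ are at most

$$\frac{28n}{Kt^{1/4}}\le\frac{56}{C_0}(t/q)^{1/8}.$$

Each square root of a moment matrix has Frobenius norm at most one. Replacing the two factors one at a time, we obtain

$$\|P_jU_\mu^{1/2}V_\mu^{1/2}Q_l\|_1\le(7+2\sqrt{56})\,C_0^{-1/2}(t/q)^{1/16}\le22\,C_0^{-1/2}(t/q)^{1/16}.$$

There are $2i+1$ pairs $(j,l)$ with $\min\{j,l\}=\lfloor\log_2q\rfloor-i$. Hence

$$\|A_{\mu,\mu}\|_1\le22\,C_0^{-1/2}\sum_{i\ge0}(2i+1)2^{-i/16}.$$

Fix $C_0$ so that the right side is at most $1/8$.

The singular value decomposition of $A_{\mu,\mu}$ now gives a factorization $a_{ij}=\langle\xi'_i,\eta'_j\rangle$ on the support of $\mu$, with

$$\sum_i\mu_i\|\xi'_i\|^2=\sum_i\mu_i\|\eta'_i\|^2\le\tfrac18.$$

Let $S$ consist of the indices in this support for which both squared norms are at most $1/2$. Then $\Gamma(a_S)\le1/2$, and Markov's inequality gives $\mu(S)\ge1/2$.

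The entropy of $\mu$ is at most $\log2+\mu(S)\log|S|+(1-\mu(S))\log m$. Consequently,

$$\tfrac12\log(m/|S|)\le\mathrm{KL}(\mu\|\mu^0)+\log2\le2C_0^2\sqrt q+\log2.\qquad□$$

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that*

$$\max\{1,cq^{1/3}\}\le\tau(q)\le C\sqrt q\qquad(q\ge2).$$

*Proof.* Let $a$ satisfy (1.5), so that $\Gamma(a)\le M\sqrt q$. Apply Lemma 3.4 a total of $\lceil\log_2M\rceil$ times. We obtain a principal submatrix with factorization norm at most $\sqrt q$ and size

$$m'\ge m\exp\big(-C_1\sqrt q\,\lceil\log_2M\rceil\big).$$

Its entries above the diagonal are at least one. By Lemma 2.2(ii),

$$m'(\log m'-1)\le\sum_{1\le i<j\le m'}\frac1{j-i}\le\frac\pi2\,m'\sqrt q.$$

The last two estimates give $\log m\le C\sqrt q\log(2M)$.

The case $m=2$, $M=1$ shows that $\tau(q)\ge1$. For the other lower bound we use the standard low-rank approximation of the greater-than matrix; compare [17]. Identify the indices with binary words of length $n$. In a space with coordinates indexed by shorter words, let $\xi_i$ indicate the prefixes of $i$ that are followed by $0$. Let $\eta_i$ indicate those followed by $1$.

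These vectors have squared norm at most $n$. Also, $\langle\xi_i,\eta_j\rangle$ equals $1$ for $i<j$ and $0$ otherwise. Apply Lemma 2.2(iii), with $\delta=1/(4n)$, to all the vectors $\xi_i\pm\eta_j$. By polarization, the resulting map $T$ changes these inner products by at most $1/4$. Thus

$$a_{ij}=2\langle T\xi_i,T\eta_j\rangle-2\langle T\xi_j,T\eta_i\rangle$$

satisfies (1.5) with $m=2^n$, $M=3$ and rank $O(n^3)$. □

The same gap between a square and a cube occurs in the bounds of [17] for the approximate rank of the greater-than matrix. That problem corresponds to bounded $M$, whereas Theorem 3.1 needs a bound polynomial in $M$.

## 4. Regularization multi-step inertial proximal method

We use the method of [1]. Put $J_\lambda^{\mathscr A}=(I+\lambda\mathscr A)^{-1}$.

**Algorithm 1.** Choose $u_0,u_1\in\mathscr H$, an integer $N\ge1$, and numbers $r\in(0,2)$, $\sigma>0$, $\bar\mu\ge0$, $\vartheta\in(0,1)$. Take

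$$\lambda_n\in[\underline\lambda,\bar\lambda]\subset(0,1/L),\qquad\alpha_n=\alpha_1n^{-\vartheta},\qquad0<\alpha_1\le\frac{(2-r)(1-\bar\lambda L)\gamma}{\bar\lambda k^2}.$$

For $n\ge1$, perform the following steps.

*Step 1.* Set $w_n=u_n+\sum_{i=1}^{\min\{n,N\}}\theta_{i,n}(u_{n-i+1}-u_{n-i})$, with any coefficients such that $\|w_n-u_n\|\le\bar\mu/n$.

*Step 2.* Set $v_n=J_{\lambda_n}^{\mathscr A}(w_n-\lambda_n(fw_n+\alpha_n\mathscr Fw_n))$.

*Step 3.* Set $u_{n+1}=w_n+r\sigma_nq_n$, where

$$q_n=v_n-w_n-\lambda_n(fv_n-fw_n),\quad D_n=\langle v_n-w_n,q_n\rangle,\quad\sigma_n=\min\{\sigma,D_n/\|q_n\|^2\},$$

and $\sigma_n=\sigma$ if $q_n=0$.

The next lemma is a quantitative version of the convergence argument in [1].

**Lemma 4.1.** *Under (A1)–(A4), we have $\|u_n-u_{\alpha_n}\|\le En^{\vartheta-1}$ for all $n\ge1$. The constant $E$ depends only on $\gamma,k,R,\|u_1-u^\dagger\|$ and the numerical parameters of Algorithm 1.*

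*Proof.* We have $D_n\ge(1-\bar\lambda L)\|v_n-w_n\|^2$. Also,

$$2D_n-\|q_n\|^2=\|v_n-w_n\|^2-\lambda_n^2\|fv_n-fw_n\|^2\ge0,$$

so $\sigma_n\ge\min\{\sigma,1/2\}$.

Let $z=u_{\alpha_n}$. Step 2 gives $-q_n-\lambda_n\alpha_n\mathscr Fw_n\in\lambda_n(\mathscr A+f)v_n$. By monotonicity and Young's inequality,

$$\begin{aligned}\langle v_n-z,q_n\rangle&\le-\lambda_n\alpha_n\langle v_n-z,\mathscr Fw_n-\mathscr Fz\rangle\\&\le-\frac{\lambda_n\alpha_n}2\Big(\gamma\|w_n-z\|^2-\frac{k^2}\gamma\|v_n-w_n\|^2\Big).\end{aligned}$$

Using $\sigma_n\|q_n\|^2\le D_n$ and the bound on $\alpha_1$, we find

$$\begin{aligned}\|u_{n+1}-z\|^2&\le\|w_n-z\|^2+2r\sigma_n\langle v_n-z,q_n\rangle-r(2-r)\sigma_nD_n\\&\le(1-r\sigma_n\lambda_n\alpha_n\gamma)\|w_n-z\|^2.\end{aligned}$$

Set $e_n=\|u_n-u_{\alpha_n}\|$, $b=\frac12r\min\{\sigma,\frac12\}\underline\lambda\alpha_1\gamma<1$ and $H=\bar\mu+2\kappa R$. Lemma 3.1(iii) yields

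$$e_{n+1}\le(1-bn^{-\vartheta})e_n+H/n.$$

Take $n_1=\lceil(2/b)^{1/(1-\vartheta)}\rceil$ and $E=n_1(\|u_1-u^\dagger\|+R+Hn_1)$. For $n\le n_1$, we have $e_n\le E/n_1\le En^{\vartheta-1}$. If the claim holds at some $n\ge n_1$, then $H\le bE/2$ gives

$$e_{n+1}\le En^{\vartheta-1}-\frac{bE}{2n}\le E(n^{\vartheta-1}-n^{\vartheta-2})\le E(n+1)^{\vartheta-1}.\qquad□$$

**Theorem 4.1.** *Under (A1)–(A4), Algorithm 1 converges strongly to $u^\dagger$, and for every $\varepsilon>0$,*

$$N_\varepsilon(u_n)\le(4E/\varepsilon)^{1/(1-\vartheta)}+(8\kappa R/\varepsilon)^{4\tau(2d+2)}.$$

*In particular, if $\vartheta\le3/4$, then $N_\varepsilon(u_n)=O(\varepsilon^{-4\tau(2d+2)})=O(\varepsilon^{-C\sqrt d})$ as $\varepsilon\to0$, with an absolute constant $C$.*

*Proof.* Convergence follows from Lemmas 2.1 and 4.1. At most $(4E/\varepsilon)^{1/(1-\vartheta)}$ fluctuations start at an index smaller than this number. For each remaining fluctuation, both endpoints lie within $\varepsilon/4$ of the corresponding points of the path. These points form an $\varepsilon/2$-fluctuation. Theorems 3.1 and 3.2 complete the proof. □

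For the converse, we iterate one matrix on infinitely many scales. A related multiscale construction in the first Heisenberg group appears in [18].

Let $a$ satisfy (1.5). Write $a_{ij}=\omega(e_i,e_j)$, where $e_i\in\mathbb R^q$ and $\omega(w,w')=\langle Jw,w'\rangle$ with $J$ skew-symmetric. For example, one can project the coordinate vectors onto the range of $a$ and let $J$ be the restriction of $a^T$. Define

$$\mathsf b\big((w,\zeta),(w',\zeta')\big)=\zeta'-\zeta+\omega(w,w').$$

Set $\rho=1/(16M)$, and order the sequences $s=(s_0,s_1,\dots)$ with terms in $\{1,\dots,m\}$ lexicographically. Put

$$w(s)=\sum_j\rho^je_{s_j},\qquad\zeta(s)=-\sum_{j<l}\rho^{j+l}a_{s_js_l},\qquad X(s)=(w(s),\zeta(s)).$$

**Lemma 4.2.** *There is $\Lambda\ge1$ such that, whenever $s<t$ first differ at position $i$,*

$$\tfrac12\rho^{2i}\le\mathsf b(X(s),X(t))\le2M\rho^{2i},$$

$$\Lambda^{-1}\rho^i\le\|w(t)-w(s)\|\le\Lambda\rho^i,\qquad|\zeta(t)-\zeta(s)|\le\Lambda\rho^i.$$

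*Proof.* In the expansion of $\mathsf b(X(s),X(t))$, all terms involving a position smaller than $i$ cancel. The leading remaining term is $\rho^{2i}a_{s_it_i}$. The absolute values of the others sum to at most

$$2M\rho^{2i}\big((1-\rho)^{-2}-1\big)\le6M\rho^{2i+1}=\tfrac38\rho^{2i}.$$

This proves the first assertion. The lower bound for $w$ follows from

$$\omega(e_{s_i},w(t)-w(s))\ge\rho^i\Big(1-\frac{2M\rho}{1-\rho}\Big)\ge\tfrac12\rho^i.$$

The two remaining upper bounds follow by summing geometric series. □

We now specify the methods covered by the lower bound. Fix $\mathscr F$ on a Euclidean space. An *instance* is a problem with $\mathscr A=0$ and $f=\nabla g$, where $g$ is convex, attains its minimum and has a $1$-Lipschitz gradient.

A *deterministic method* knows $\mathscr F$. At step $n$ it chooses a query point $z_n$ and an output $u_n$ as arbitrary functions of $f(z_1),\dots,f(z_{n-1})$. Repeating outputs allows for several evaluations per iteration. The method is *convergent* if $u_n\to u^\dagger$ on every instance.

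**Theorem 4.2.** *Let $d\ge2$ and $0<p<\tau(d)/8$. There is an operator $\mathscr F=I+\mathscr G$ on $\mathbb R^{d+2}$, with $\mathscr G$ linear, skew-symmetric and of rank at most $d$, that has the following property. For every convergent deterministic method, there is an instance on which*

$$N_\varepsilon(u_n)\ge\varepsilon^{-p}\quad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* Choose a matrix (1.5) with $q=d$ and $\log m/\log(2M)>8p$. Since $16M\le(2M)^4$,

$$\frac{\log m}{2\log(1/\rho)}>p. \tag{4.1}$$

*Step 1: the operator.* Let $\beta=\Lambda^2+1$ and

$$\theta(s)=\big(Z+2\beta\zeta(s)-\|w(s)\|^2\big)^{1/2}.$$

By Lemma 4.2, a sufficiently large constant $Z$ makes $\theta$ well defined and ensures $|\theta(t)-\theta(s)|\le\rho^i$ whenever $s,t$ first differ at position $i$. Define

$$x(s)=(w(s),\theta(s)),\qquad F_0(w,\theta)=(w+\beta Jw,\theta).$$

Since $\|x(s)\|^2=Z+2\beta\zeta(s)$, for $s<t$ we have

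$$\langle F_0x(s),x(t)-x(s)\rangle=\beta\,\mathsf b(X(s),X(t))-\tfrac12\|x(t)-x(s)\|^2\ge0. \tag{4.2}$$

Set $\mathscr F(x,y)=(F_0x,y)$ on $\mathbb R^{d+1}\times\mathbb R$.

For $\ell\ge1$, form a block of $m^\ell$ sequences. Each consists of $\ell$ letters $m$, then the letter $1$, then an arbitrary word of length $\ell$, and then only letters $1$. Block $\ell$ precedes block $\ell+1$. List the images under $x$ of all these sequences, in order, as $x_1,x_2,\dots$.

Two points in block $\ell$ are at distance at least $2\varepsilon_\ell$, where $\varepsilon_\ell=\rho^{2\ell}/(2\Lambda)$. Put $\delta_j=\varepsilon_\ell/2$ when $x_j$ belongs to block $\ell$. The compact convex sets

$$K_j=\overline{\operatorname{conv}}\{x_i:i\ge j\}$$

decrease. By (4.2), an instance with $\Omega=K_j\times\{y\}$ has $u^\dagger=(x_j,y)$.

*Step 2: a family of instances.* We use a resisting oracle in the sense of [20]. For a decreasing sequence $\mathcal C=(C_l)_{l\ge0}$ of nonempty compact convex sets, let

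$$\Theta_{\mathcal C}(z)=\sup_l2^{-l}\operatorname{dist}(z,C_l)^2,\qquad f_{\mathcal C}=I-\operatorname{prox}_{\Theta_{\mathcal C}}.$$

The map $f_{\mathcal C}$ is the gradient of the Moreau envelope of $\Theta_{\mathcal C}$. It defines an instance with $\Omega=\bigcap_lC_l$.

We claim that, for $z\notin\Omega$, the value $f_{\mathcal C}(z)$ is determined by finitely many terms of $\mathcal C$. Since $0\le\Theta_{\mathcal C}\le\operatorname{dist}(\cdot,\Omega)^2$, the function $\Theta_{\mathcal C}$ has derivative zero on $\Omega$. Hence $v=\operatorname{prox}_{\Theta_{\mathcal C}}z$ lies outside $\Omega$, and $\Theta_{\mathcal C}(v)>0$.

For any continuation of $C_0,\dots,C_{\bar l}$, the terms with $l>\bar l$ are bounded by

$$2^{-\bar l}\big(\operatorname{dist}(\cdot,C_0)+\operatorname{diam}C_0\big)^2.$$

For large $\bar l$, they do not affect the supremum near $v$. The relation $z-v\in\partial\Theta_{\mathcal C}(v)$ then holds for every continuation. This proves the claim.

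*Step 3: forcing a visit to every $x_j$.* Start with $K_0=K_1$ and $C_0=K_0\times[0,1]$. Before stage $j$, finitely many sets have been fixed. The last is $C_{\bar l}=K_{j-1}\times Y$, where $Y$ is a closed dyadic interval of length $2^{-\bar l}$.

For irrational $y\in Y$, continue with $C_l=K_j\times Y_l(y)$ for $l>\bar l$. Here $Y_l(y)$ is the closed dyadic interval of length $2^{-l}$ containing $y$. The resulting instance has $\Omega=K_j\times\{y\}$.

Let $T_n$ be the set of such $y$ for which, on this instance, $z_n$ is the first query with last coordinate $y$. If $y\in T_n$, the first $n-1$ queries lie outside $\Omega$. By Step 2, every sufficiently close irrational $y'$ produces the same first $n-1$ answers, and hence the same $z_n$. Such a $y'\ne y$ is not in $T_n$. Thus all points of $T_n$ are isolated, and $T_n$ is countable.

Choose an irrational $y\in Y\setminus\bigcup_nT_n$. On this instance no query lies in $\Omega$. By convergence, some output $u_{n_j}$, with $n_j>n_{j-1}$ and $n_0=0$, lies within $\delta_j$ of $(x_j,y)$. Fix finitely many further sets of this instance, at least one, so that all answers before step $n_j$ are determined. This completes stage $j$.

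The stages together define one instance. On it, the first $d+1$ coordinates of $u_{n_j}$ lie within $\delta_j$ of $x_j$ for every $j$. Therefore

$$N_{\varepsilon_\ell}(u_n)\ge m^\ell-1\qquad(\ell\ge1).$$

Since $N_\varepsilon$ is nonincreasing in $\varepsilon$, the theorem follows from (4.1). □

## 5. Applications

### 5.1. Bilevel saddle problem

Let $g$ be a convex-concave function with Lipschitz gradient on a product $\mathscr H_1\times\mathscr H_2$ of Hilbert spaces. Assume that its set $S_1\times S_2$ of saddle points is nonempty. Consider

$$\min_{x\in S_1}\max_{y\in S_2}\ \varphi(x)+\langle Tx,y\rangle-\psi(y), \tag{5.1}$$

where $\varphi,\psi$ are strongly convex with Lipschitz gradients, and $T$ is a bounded linear operator of finite rank $j\ge1$. This is problem (1.2) with

$$\mathscr A=0,\qquad f=(\nabla_xg,-\nabla_yg),\qquad\mathscr F(x,y)=(\nabla\varphi(x)+T^*y,\ \nabla\psi(y)-Tx).$$

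**Theorem 5.1.** *Under these assumptions, Algorithm 1 with $\vartheta\le3/4$ converges strongly to the saddle point of (5.1), and $N_\varepsilon(u_n)=O(\varepsilon^{-C\sqrt j})$ with $C$ absolute.*

*Moreover, let $\chi:\mathbb N\to\mathbb N$ satisfy $\chi(n)\ge n$, and let $J_\varepsilon$ be the integer part of the bound in Theorem 4.1 with $d=2j$. Then some $n\le\chi^{(J_\varepsilon)}(1)$ satisfies*

$$\|u_s-u_t\|<\varepsilon\qquad\text{for all }s,t\in[n,\chi(n)].$$

*Proof.* Assumption (A4) holds with $h(x,y)=\varphi(x)+\psi(y)$ and $d=2j$, so Theorem 4.1 applies. If the last assertion failed, each interval $[\chi^{(i)}(1),\chi^{(i+1)}(1)]$, $0\le i\le J_\varepsilon$, would contain an $\varepsilon$-fluctuation. This would give $J_\varepsilon+1$ fluctuations. □

The last assertion is a rate of metastability with polynomially many iterations of $\chi$. Its proof applies to every problem covered by Theorem 4.1.

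### 5.2. Vertical curves

Let $\omega$ be the standard symplectic form on $\mathbb R^{2n}$. The Heisenberg group $\mathbb H^n$ is $\mathbb R^{2n}\times\mathbb R$ with product

$$(w,\zeta)(w',\zeta')=(w+w',\ \zeta+\zeta'-\omega(w,w')).$$

The Carnot–Carathéodory distance between $X=(w,\zeta)$ and $X'=(w',\zeta')$ is comparable to $\|w'-w\|+|\mathsf b(X,X')|^{1/2}$. The whole group has Hausdorff dimension $2n+2$.

A compact arc is *vertical* if, for some $\lambda>0$, all pairs of its points satisfy $|\mathsf b(X,X')|\ge\lambda\|w'-w\|^2$. Antonelli and Young studied these curves [18, 19] and showed that their dimension can exceed two. The following bounds involve no restriction on $\lambda$.

**Theorem 5.2.** *The supremum of the Hausdorff dimensions of vertical arcs in $\mathbb H^n$ lies between $\tau(2n)/4$ and $2\tau(2n+2)$. In particular, it lies between $cn^{1/3}$ and $C\sqrt n$ for absolute constants $c,C>0$.*

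*Proof.* On a vertical arc, $|\mathsf b|$ is comparable to the squared distance. By connectedness, we can orient the arc so that $\mathsf b(X,X')>0$ whenever $X$ precedes $X'$. An $\varepsilon$-separated subset then gives a skew-symmetric matrix of rank at most $2n+2$. After scaling, it satisfies (1.5) with $M=O(\varepsilon^{-2})$. The subset therefore has $O(\varepsilon^{-2\tau(2n+2)})$ points, which proves the upper bound.

Conversely, any matrix (1.5) with $q=2n$ can be represented by the standard form $\omega$. By Lemma 4.2, the set $\{X(s)\}$ is bi-Lipschitz equivalent to the sequence space with distance $\rho^i$. Its Hausdorff dimension is

$$\frac{\log m}{\log(16M)}\ge\frac{\log m}{4\log(2M)}.$$

Identify the sequence space with a Cantor subset of $[0,1]$, preserving order, and extend $X$ affinely across the gaps. Ordered pairs in the Cantor set satisfy

$$\mathsf b(X,X')\ge\|w'-w\|^2/(2\Lambda^2).$$

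The left side is affine in each argument and the right side is convex. So the inequality extends to ordered pairs that do not lie in a common closed gap. Within a gap, the left side scales linearly with the parameter difference and the right side quadratically, so it holds there too. The same argument shows that $\mathsf b>0$ for distinct ordered parameters. The extension is thus a vertical arc containing $\{X(s)\}$. □
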